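\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\tq}{\tilde{\mathbf{q}}}
\newcommand{\hg}{\hat{\mathbf{g}}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\btheta}{{\boldsymbol{\theta}}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bomega}{\boldsymbol{\omega}}
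\newcommand{\co}{\mathcal{O}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\cu}{\mathcal{U}}
\newcommand{\bbs}{\mathbb{S}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\norm}[1]{\|#1\|}

\title{Gradient Methods Converge to Non-Robust Networks Beyond Near-Orthogonality: Tight Bounds and the Critical Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Depth-$2$ ReLU networks that satisfy the KKT conditions of the max-margin problem are known to be non-robust on nearly orthogonal data, which covers $\tilde{\co}(\sqrt d)$ random examples in $\reals^d$. We replace near-orthogonality by linear separability, and prove a tight worst-case bound that holds for datasets of any size. For random inputs, we show that one small perturbation flips almost an entire class. This holds for up to $(2-\epsilon)d$ random labels, for up to $d^{3/2-\epsilon}$ halfspace labels, and for any subexponential number of examples separated with a constant margin. For random labels the exponent is optimal: with $d^\alpha$ examples, for any $\alpha>1$, some KKT point resists all universal perturbations of norm $\sqrt d/5$.
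\end{abstract}

\section{Introduction}

The predictions of trained neural networks can often be changed by tiny modifications of the input \citep{szegedy}, and frequently one \emph{universal} modification works for many inputs \citep{moosavi}. \citet{vys} traced this phenomenon to the implicit bias of gradient flow. They considered $m$ inputs of norm $\sqrt d$ whose pairwise inner products are at most $p$ in absolute value. When $p \le d/2$, some depth-$2$ ReLU network fits the data and withstands perturbations of norm $\Omega(\sqrt d)$. Nevertheless, if the classes are balanced and
\begin{equation}\label{eq:old}
 m \le \frac{d+1}{3(p+1)}~,
\end{equation}
then every KKT point of the max-margin problem, and hence the limit of gradient flow, has a universal adversarial perturbation of norm $\co(\sqrt{d/m})$.

For random inputs, Eq.~(\ref{eq:old}) allows only $m=\tilde\co(\sqrt d)$. \citet{vys} conjectured that it can be substantially weakened, and reported experiments with up to $d^{1.5}$ randomly labeled points. \citet{frei} extended the theorem to test points in a Gaussian mixture. Their sample may be large, but they impose an analogue of Eq.~(\ref{eq:old}) on the cluster means, which allows $\tilde\co(\sqrt d)$ random clusters. \citet{li} analyzed the trajectory of gradient descent in a similar cluster model. A different mechanism, which requires the data to lie in a low-dimensional subspace, was studied by \citet{melamed} and \citet{rabinovich}.

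In this work, we study how far Eq.~(\ref{eq:old}) can be weakened. We first show that it can be dropped for linearly separable data. If a balanced dataset of any size has linear margin $\gamma$, then at every KKT point all examples are flipped by a perturbation of norm $\co\big((p+1+d/m)/\gamma\big)$. This contains the theorem of \citet{vys}. We then show that for random inputs the term $p$, which is of order at least $\sqrt d$, can essentially be replaced by $\sqrt{\ln m}$. The guarantee in this case is that almost all training and test examples of one of the two classes are flipped.

For example, for $m \le (2-\epsilon)d$ random inputs with random labels, we obtain a universal perturbation of norm $\co(\sqrt{d/m}+\sqrt{\ln d})$. This range extends to the point where such data ceases to be linearly separable \citep{cover}. If the labels are given by a halfspace, we obtain perturbations of norm $o(\sqrt d)$ for $d\le m=o(d^{3/2}/\ln d)$. If the halfspace has a constant margin, norm $\co(\sqrt{\ln m})$ suffices for every $m \ge d$.

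We complement these results by constructing KKT points that resist such attacks. One construction shows that our worst-case bound is tight. The other uses the distribution from the experiments of \citet{vys}. For every $\alpha>1$, given $d^\alpha$ random inputs with random labels, there is a KKT point at which no universal perturbation of norm $\sqrt d/5$ flips more than a vanishing fraction of the data. Thus, for this distribution, the KKT conditions force small universal perturbations exactly up to the exponent $\alpha=1$, whereas Eq.~(\ref{eq:old}) stops at $\alpha=1/2$.

\section{Preliminaries}

\paragraph{Notations.}
Vectors are bold, $\norm{\cdot}$ is the Euclidean norm, and $[m]=\{1,\dots,m\}$. We write $\tx=(\bx,1)$ and $\hg=\bg/\norm{\bg}$. The sphere of radius $\sqrt d$ in $\reals^d$ is $\bbs$, and $\cu$ is the uniform distribution on it. ``W.h.p.'' means with probability tending to $1$ as $d\to\infty$. For a dataset $\{(\bx_i,y_i)\}_{i=1}^m\subseteq\reals^d\times\{-1,1\}$ we let $I^\pm=\{i:y_i=\pm1\}$. A unit vector $\bzeta$ \emph{has margin} $\gamma$ if $y_i\bzeta^\top\bx_i\ge\gamma$ for all $i$.

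\paragraph{Neural networks.}
A depth-$2$ ReLU network is a function $\cn_\btheta(\bx)=\sum_j v_j\sigma(\bw_j^\top\bx+b_j)$, where $\sigma(z)=\max\{0,z\}$ and $\btheta$ collects all weights and biases. The width is arbitrary.

\paragraph{Robustness.}
For inputs in $\bbs$, one cannot hope to withstand perturbations of norm larger than $2\sqrt d$. If all pairwise inner products are at most $d/2$ in absolute value, then for every labeling some depth-$2$ network fits the data and keeps its sign within distance $\sqrt d/8$ of each example \citep[Theorem~3.1]{vys}. For the random inputs considered below, this condition holds w.h.p.\ whenever $m=e^{o(d)}$. Hence, adversarial perturbations of norm $o(\sqrt d)$ are not forced by the data or by the architecture.

\paragraph{Gradient flow and implicit bias.}
We train all parameters by gradient flow on $\sum_i\ell(y_i\cn_\btheta(\bx_i))$, where $\ell$ is the exponential or the logistic loss.

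\begin{theorem}[\citealp{lyu,ji}]\label{thm:known}
If the training loss drops below $\ell(0)$ at some time, then gradient flow converges in direction to a KKT point of
\begin{equation}\label{eq:problem}
 \min_\btheta \tfrac12\norm{\btheta}^2 \quad\text{s.t.}\quad y_i\cn_\btheta(\bx_i)\ge1 \ \text{ for all } i\in[m]~.
\end{equation}
\end{theorem}

The sign of $\cn_\btheta$ depends only on the direction of $\btheta$, so it suffices to study KKT points. By Appendix~\ref{app:kkt}, each of them can be written as
\begin{equation}\label{eq:cone}
 \cn_\btheta(\bx)=\sum_j s_j\sigma(\bg_j^\top\tx)~,\qquad \bg_j=s_j\sum_{l\in[m]}a_{j,l}\,y_l\tx_l~,\qquad s_j\in\{-1,1\},\quad a_{j,l}\ge0~,
\end{equation}
where $a_{j,l}=0$ whenever $y_l\cn_\btheta(\bx_l)>1$ or $\bg_j^\top\tx_l<0$. We denote $J^\pm=\{j:s_j=\pm1\}$, $\rho_j=\sum_l a_{j,l}$ and $R_\pm=\sum_{j\in J^\pm}\rho_j$.

\section{Gradient flow converges to non-robust networks on separable data}

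We begin with a deterministic result. Its proof builds on two ideas of \citet{vys}: moving in a direction along which all neurons are monotone, and moving far enough to activate all neurons of the opposite sign. Their proof uses Eq.~(\ref{eq:old}) to place every example on the margin, and we avoid this step.

\begin{theorem}\label{thm:worst}
Let $\{(\bx_i,y_i)\}_{i=1}^m$ be a dataset with $\norm{\bx_i}\le\sqrt d$, with $|\bx_i^\top\bx_l|\le p$ for $i\ne l$, and with $|I^+|,|I^-|\ge cm>0$. Let $\bzeta$ have margin $\gamma>0$, and let
\[
 t\ \ge\ \frac1\gamma\left(4(p+1)+\frac{2(d+1)}{cm}\right).
\]
Then every KKT point $\btheta$ of Problem~(\ref{eq:problem}) satisfies $y_i\cn_\btheta(\bx_i-y_it\bzeta)\le-1$ for all $i\in[m]$.
\end{theorem}

\begin{proof}
Let $q=p+1$ and $F_\pm(\bx)=\sum_{j\in J^\pm}\sigma(\bg_j^\top\tx)$. By Eq.~(\ref{eq:cone}),
\begin{equation}\label{eq:pre}
 \big|\bg_j^\top\tx_i-s_jy_ia_{j,i}\norm{\tx_i}^2\big|\le q\rho_j~.
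\end{equation}
Moreover, moving by $-t\bzeta$ decreases the input of each $j\in J^+$, and increases the input of each $j\in J^-$, by at least $t\gamma\rho_j$. By symmetry we may assume that $i\in I^+$.

For $j\in J^-$, Eq.~(\ref{eq:pre}) gives $\bg_j^\top\tx_i\le q\rho_j$. It also gives $\bg_j^\top\tx_i\ge-q\rho_j$, since a negative value implies $a_{j,i}=0$. Hence $F_-(\bx_i)\le qR_-$ and $F_-(\bx_i-t\bzeta)\ge(t\gamma-q)R_-$.

If $\cn_\btheta(\bx_i)=1$, then $F_+(\bx_i-t\bzeta)\le F_+(\bx_i)\le1+qR_-$. Otherwise all $a_{j,i}$ vanish, and $F_+(\bx_i-t\bzeta)=0$ by Eq.~(\ref{eq:pre}). In both cases $\cn_\btheta(\bx_i-t\bzeta)\le1-(t\gamma-2q)R_-$.

Finally, each $l\in I^-$ satisfies $1\le F_-(\bx_l)\le(d+1)\sum_{j\in J^-}a_{j,l}+qR_-$. Averaging over $l$ gives $1\le\big(q+\frac{d+1}{cm}\big)R_-$. Therefore $(t\gamma-2q)R_-\ge2$.
\end{proof}

\begin{example}\label{ex:old}
Suppose that the inputs are in $\bbs$ and that $(m-1)p\le(1-\epsilon)d$ for a constant $\epsilon>0$. The Gram matrix is positive definite, so $m\le d$. The direction of $\sum_iy_i\bx_i$ has margin $\epsilon\sqrt{d/(2m)}$, so we may take $t=\co\big(\sqrt{d/(c^2m)}\big)$. This is the conclusion of \citet[Theorem~4.1]{vys}, under an assumption weaker than Eq.~(\ref{eq:old}).
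\end{example}

We turn to random data, where the margin is bounded as follows (see Appendix~\ref{app:margin}).

\begin{lemma}\label{lem:margin}
Let $\bx_1,\dots,\bx_m\sim\cu$ be i.i.d., and fix $\epsilon>0$.
\begin{enumerate}
\item If the labels are uniform and independent, and $m\le(2-\epsilon)d$, then w.h.p.\ some unit vector has margin $\Omega(\sqrt{d/m})$.
\item If $y_i=\mathrm{sign}(\bzeta_*^\top\bx_i)$ for a fixed unit vector $\bzeta_*$, and $d\le m\le d^2$, then w.h.p.\ some unit vector has margin $\Omega\big(d/(m\sqrt{\ln m})\big)$.
\end{enumerate}
\end{lemma}

Here $p=\co(\sqrt{d\ln d})$ w.h.p. Thus, for random labels and $\omega(1)\le m\le o(d/\ln d)$, Theorem~\ref{thm:worst} flips every example with a perturbation of norm $o(\sqrt d)$. For $m\ge d$ it is not informative, and the next theorem reduces the bound in this range by a factor of about $\sqrt d$.

\begin{theorem}\label{thm:random}
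For all $c,\delta\in(0,1)$ there is $C$ such that the following holds for all $d,m\ge C$. Let $\cd$ be a distribution on $\bbs\times\{-1,1\}$ in which each label has probability at least $c$, and the law of $\bx$ is invariant under $\bx\mapsto-\bx$ and has density at most $1/c$ with respect to $\cu$. Let
\[
 \Gamma=\frac dm+\sqrt{\Big(1+\frac dm\Big)\ln m}~.
\]
With probability at least $1-\delta$ over a sample from $\cd^m$, for every KKT point $\btheta$ of Problem~(\ref{eq:problem}) there is a label $s\in\{-1,1\}$ with the following property. If $\bzeta$ has margin $\gamma>0$ on the sample and $t\ge C\Gamma/\gamma$, then $\bz=-st\bzeta$ satisfies
\[
 \frac1m\big|\{i: s\,\cn_\btheta(\bx_i+\bz)\ge0\}\big|\le\delta
 \qquad\text{and}\qquad
 \Pr_{(\bx,y)\sim\cd}\big[s\,\cn_\btheta(\bx+\bz)\ge0\big]\le\delta~.
\]
\end{theorem}

In words, once $\bz$ is added, the network almost never predicts the label $s$.

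\begin{example}
The theorem gives the following bounds.
\begin{itemize}
\item For uniform inputs with random labels and $m\le(2-\epsilon)d$, we get $\norm{\bz}=\co(\sqrt{d/m}+\sqrt{\ln d})$. Note that the inputs need not be linearly independent.
\item For uniform inputs labeled by a halfspace and $d\le m\le d^2$, we get $\norm{\bz}=\co(m\ln(d)/d)$. This is $o(\sqrt d)$ for $m=o(d^{3/2}/\ln d)$.
\item If the inputs are in addition conditioned on $|\bzeta_*^\top\bx|\ge\gamma$ for a constant $\gamma>0$, we get $\norm{\bz}=\co(\sqrt{\ln m})$ for every $m\ge d$. This is $o(\sqrt d)$ for $m=e^{o(d)}$.
\end{itemize}
\end{example}

Both theorems hold for every width, and for every initialization from which gradient flow reaches a small loss. Up to its sign, the perturbation depends only on the dataset, so it transfers between trained networks. In Theorem~\ref{thm:random} the labels may depend on the inputs in any way, and no cluster structure is assumed.

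\section{Robust KKT points exist}

We now show where these results end. First, the bound in Theorem~\ref{thm:worst} is attained.

\begin{theorem}\label{thm:tight}
Let $m\le d$ be divisible by $4$, let $1\le p\le\frac d{m-1}$, and let $\gamma=\sqrt{(d-(m-1)p)/m}$. There is a dataset in $\bbs\times\{-1,1\}$ with $|I^+|=|I^-|=m/2$, with $|\bx_i^\top\bx_l|=p$ for all $i\ne l$, and with a unit vector of margin $\gamma$, for which the following holds. At some KKT point of Problem~(\ref{eq:problem}), flipping any example requires a perturbation of norm at least $\frac1{24}\min\big\{\sqrt d,\frac d{m\gamma}\big\}$.
\end{theorem}

For these parameters Theorem~\ref{thm:worst} gives $\co\big(d/(m\gamma)\big)$, so it is tight whenever it is nontrivial. Moreover, at $(m-1)p=d$ we get a KKT point with the optimal robustness $\Omega(\sqrt d)$. Hence the constant $1-\epsilon$ in Example~\ref{ex:old} cannot be replaced by $1$.

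The dataset in Theorem~\ref{thm:tight} is highly structured. The next theorem shows that a limit exists also for random data.

\begin{theorem}\label{thm:converse}
Fix $\alpha>1$ and let $m=\lceil d^\alpha\rceil$. Draw $m$ i.i.d.\ inputs from $\cu$ with independent uniform labels. W.h.p.\ there is a KKT point $\btheta$ of Problem~(\ref{eq:problem}), of width at most $m$, such that every $\bz$ with $\norm{\bz}\le\sqrt d/5$ satisfies
\[
 \big|\{i: y_i\cn_\btheta(\bx_i+\bz)\le0\}\big|=\co(d)=o(m)~.
\]
\end{theorem}

Thus, for the most resistant KKT point, the norm needed for a universal attack jumps from $\co(\sqrt{\ln d})$ at $m=(2-\epsilon)d$ to $\Omega(\sqrt d)$ at $m=d^{1+\epsilon}$.

\section{Proof sketches}

The formal proofs of Theorems~\ref{thm:random}, \ref{thm:tight} and~\ref{thm:converse} are in Appendices~\ref{app:random}, \ref{app:tight} and~\ref{app:converse}. We outline the two longer ones.

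\subsection{The slope along $\bzeta$ dominates the fluctuations}

For Theorem~\ref{thm:random}, rescale the network so that $R_++R_-=1$. A neuron may have norm about $\sqrt d\rho_j$, so a priori the network is only $\sqrt d$-Lipschitz. We show that such a network has correlation only $\co(\Gamma)$ with the labels. Since it classifies the sample correctly, its typical output is $\co(\Gamma)$.

Up to the biases, the odd part of the network is linear, and its slope is proportional to $\sum_l\bar a_ly_l\bx_l$, where $\bar a_l=\sum_ja_{j,l}$. The $a_{j,l}$ are nonnegative and cannot cancel in $\bar a_l$. Consequently, a bound on this one vector yields an $\co(\Gamma)$ bound on the Lipschitz constant of the whole network. On the other hand, one of the shifts $\pm t\bzeta$ moves the mean output by about $t\gamma$. Concentration of measure completes the argument.

\subsection{A KKT point with one neuron per positive example}

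For Theorem~\ref{thm:converse}, we would like to use the function $-1+\sum_{j\in I^+}\sigma(4\bx_j^\top\bx/d-2)$, in the spirit of the robust networks of \citet{bln} and \citet{vys}. Its neurons do not satisfy the KKT conditions. However, suppose that the multipliers satisfy $\sum_i\lambda_iy_i\tx_i=\bu$, with $\bu$ close to the bias direction. Then the reversed neuron $\bu-\lambda_j\tx_j$, which is active on all examples \emph{except} $\bx_j$, does satisfy them.

Reversing the neurons adds a large affine function. We cancel it by triples of neurons, each of which computes an affine function outside an extremely thin slab. A triple satisfies the KKT conditions if its slab contains $d+2$ examples with a particular label pattern. A given set of $d+2$ examples is exponentially unlikely to qualify, but there are about $(m/d)^d$ such sets. We find suitable ones using the theorem of \citet{fknp} on spread measures.

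\section{Discussion}

We showed that the bias of gradient flow towards non-robust networks extends well beyond nearly orthogonal data, and that for random labels the critical sample size is $d^{1+o(1)}$. For KKT points, this confirms the conjecture of \citet{vys} in a wide range and also marks its limit. In particular, the universal perturbations that they observed at $m=d^{1.2}$ and $m=d^{1.5}$ cannot be deduced, for large $d$, from the KKT conditions alone.

Several questions remain open. Theorem~\ref{thm:random} guarantees an attack on one class, and we do not know whether the same bound holds for both. We also do not know whether the transition for random labels occurs exactly at $2d$. The network in Theorem~\ref{thm:converse} resists universal perturbations, but its negative examples can be attacked individually. Finally, we do not claim that gradient flow reaches the KKT points that we construct from a typical initialization. Ruling them out would require information about the trajectory.

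\begin{thebibliography}{99}
\small
\bibitem[Alweiss et~al.(2021)]{alwz} R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang. Improved bounds for the sunflower lemma. \emph{Annals of Mathematics}, 194, 2021.
\bibitem[Bubeck et~al.(2021)]{bln} S.~Bubeck, Y.~Li, and D.~Nagaraj. A law of robustness for two-layers neural networks. \emph{COLT}, 2021.
\bibitem[Cover(1965)]{cover} T.~Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans.\ Electronic Computers}, 1965.
\bibitem[Frankston et~al.(2021)]{fknp} K.~Frankston, J.~Kahn, B.~Narayanan, and J.~Park. Thresholds versus fractional expectation-thresholds. \emph{Annals of Mathematics}, 194, 2021.
\bibitem[Frei et~al.(2023)]{frei} S.~Frei, G.~Vardi, P.~Bartlett, and N.~Srebro. The double-edged sword of implicit bias: Generalization vs.\ robustness in ReLU networks. \emph{NeurIPS}, 2023.
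\bibitem[Gordon(1988)]{gordon} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\reals^n$. \emph{Geometric Aspects of Functional Analysis}, 1988.
\bibitem[Ji and Telgarsky(2020)]{ji} Z.~Ji and M.~Telgarsky. Directional convergence and alignment in deep learning. \emph{NeurIPS}, 2020.
\bibitem[Li et~al.(2024)]{li} B.~Li, Z.~Pan, K.~Lyu, and J.~Li. Feature averaging: An implicit bias of gradient descent leading to non-robustness in neural networks. arXiv:2410.10322, 2024.
\bibitem[Lyu and Li(2020)]{lyu} K.~Lyu and J.~Li. Gradient descent maximizes the margin of homogeneous neural networks. \emph{ICLR}, 2020.
\bibitem[Melamed et~al.(2023)]{melamed} O.~Melamed, G.~Yehudai, and G.~Vardi. Adversarial examples exist in two-layer ReLU networks for low dimensional linear subspaces. \emph{NeurIPS}, 2023.
\bibitem[Moosavi-Dezfooli et~al.(2017)]{moosavi} S.-M.~Moosavi-Dezfooli, A.~Fawzi, O.~Fawzi, and P.~Frossard. Universal adversarial perturbations. \emph{CVPR}, 2017.
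\bibitem[Rabinovich and Weiss(2026)]{rabinovich} E.~Rabinovich and Y.~Weiss. Neural networks trained with gradient descent provably learn brittle classifiers on natural image datasets. arXiv:2612.22210, 2026.
\bibitem[Schechtman(2006)]{schechtman} G.~Schechtman. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. \emph{Advances in Mathematics}, 200, 2006.
\bibitem[Shawe-Taylor et~al.(1998)]{luck} J.~Shawe-Taylor, P.~Bartlett, R.~Williamson, and M.~Anthony. Structural risk minimization over data-dependent hierarchies. \emph{IEEE Trans.\ Information Theory}, 44, 1998.
\bibitem[Szegedy et~al.(2014)]{szegedy} C.~Szegedy, W.~Zaremba, I.~Sutskever, J.~Bruna, D.~Erhan, I.~Goodfellow, and R.~Fergus. Intriguing properties of neural networks. \emph{ICLR}, 2014.
\bibitem[Vardi et~al.(2022)]{vys} G.~Vardi, G.~Yehudai, and O.~Shamir. Gradient methods provably converge to non-robust networks. \emph{NeurIPS}, 2022.
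\bibitem[Vershynin(2018)]{hdp} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, first edition, 2018.
\end{thebibliography}

\appendix

\section{Preliminaries on the KKT conditions}\label{app:kkt}

We define KKT points using the Clarke subdifferential, as in \citet{lyu}. Thus, a feasible $\btheta$ is a KKT point if and only if there are $\lambda_i\ge0$, which vanish when $y_i\cn_\btheta(\bx_i)>1$, such that for all $j$,
\begin{equation}\label{eq:kkt}
 (\bw_j,b_j)=v_j\sum_i\lambda_iy_i\sigma'_{i,j}\tx_i~,\qquad v_j=\sum_i\lambda_iy_i\sigma(\bw_j^\top\bx_i+b_j)~.
\end{equation}
The \emph{subgradient} $\sigma'_{i,j}$ equals $1$ if the input of neuron $j$ at $\bx_i$ is positive, equals $0$ if it is negative, and is any number in $[0,1]$ otherwise. Every such choice belongs to the Clarke subdifferential, because the biases can be perturbed independently.

Eq.~(\ref{eq:cone}) follows by discarding the neurons with $v_j=0$ and setting $s_j=\mathrm{sign}(v_j)$, $\bg_j=|v_j|(\bw_j,b_j)$ and $a_{j,l}=v_j^2\lambda_l\sigma'_{l,j}$. Our constructions use the following criterion.

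\begin{lemma}\label{lem:kkt}
Let $\cn(\bx)=\sum_js_j\sigma(\bg_j^\top\tx)$ with $s_j\in\{-1,1\}$ and $\bg_j\ne\mathbf0$, and suppose that $\cn(\bx_i)=y_i$ for all $i$. If there are $\lambda_i\ge0$ and subgradients such that $\sum_i\lambda_iy_i\sigma'_{i,j}\tx_i=s_j\hg_j$ for all $j$, then $\cn$ is computed by a KKT point.
\end{lemma}
\begin{proof}
Take $(\bw_j,b_j)=\norm{\bg_j}^{1/2}\hg_j$ and $v_j=s_j\norm{\bg_j}^{1/2}$. The first identity in Eq.~(\ref{eq:kkt}) is immediate. The right-hand side of the second equals $(\bw_j,b_j)^\top s_j\hg_j=v_j$.
\end{proof}

\section{Proof of Lemma~\ref{lem:margin}}\label{app:margin}

We use throughout that a coordinate of $\bx\sim\cu$ is $\co(1)$-subgaussian, and has a symmetric unimodal density bounded by $1/\sqrt{2\pi}$.

For the first part, write $y_l\bx_l=\sqrt d\,\hat\bxi_l$, where the $\bxi_l$ are the columns of a standard Gaussian matrix $G\in\reals^{d\times m}$. By \citet{gordon}, every set $A$ of unit vectors in $\reals^m$ satisfies $\E\inf_{\bbeta\in A}\norm{G\bbeta}\ge\sqrt{d-1}-\E\sup_{\bbeta\in A}\bxi^\top\bbeta$, where $\bxi$ is standard Gaussian. For the set of nonnegative unit vectors, the last term is at most $\E\norm{\sigma(\bxi)}\le\sqrt{m/2}$. By Gaussian concentration, w.h.p.\ $\norm{G\bbeta}=\Omega(\sqrt d)\norm{\bbeta}$ for all $\bbeta\ge\mathbf0$, and $\norm{\bxi_l}\le2\sqrt d$ for all $l$. Hence every convex combination of the $y_l\bx_l$ has norm $\Omega(\sqrt{d/m})$. The direction of the shortest combination has this margin.

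For the second part, let $S=\{l:|\bzeta_*^\top\bx_l|\le\frac d{2m}\}$. W.h.p.\ $|S|\le d$. Given all the values $\bzeta_*^\top\bx_l$, the projections of the $y_l\bx_l$ on $\bzeta_*^\perp$ have independent uniform directions, and for $l\in S$ they have norm at least $\sqrt{d-1}$. By the first part, w.h.p.\ some unit vector $\bn\perp\bzeta_*$, which depends only on the examples in $S$, has margin $\Omega(1)$ on $S$. By independence, w.h.p.\ $|\bn^\top\bx_l|\le3\sqrt{\ln m}$ for all $l\notin S$. The direction of $\bzeta_*+\frac d{12m\sqrt{\ln m}}\bn$ has the required margin. \qed

\section{Proof of Theorem~\ref{thm:random}}\label{app:random}

In this appendix, implicit constants depend only on $c$ and $\delta$.

\begin{lemma}\label{lem:deviation}
Fix a convex, positively homogeneous, $\co(1)$-Lipschitz function $\Psi:\reals^d\to\reals$, and let $\bxi\in\reals^d$ be standard Gaussian. With probability at least $1-\delta/5$, all $\bbeta\in\reals^m$ satisfy
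\[
 \Big|\Psi\Big(\sum_l\beta_l\bx_l\Big)-\norm{\bbeta}\cdot\E\Psi(\bxi)\Big|\le\co(\sqrt{\ln m})\,\norm{\bbeta}_1~.
\]
\end{lemma}
\begin{proof}
By rejection sampling, the inputs can be generated as a subsequence of $\sqrt d\,\hat\bxi_1,\sqrt d\,\hat\bxi_2,\dots$, where the $\bxi_l$ are i.i.d.\ standard Gaussians. With probability $1-\delta/15$, the first $n=\co(m)$ terms suffice. Let $G$ have columns $\bxi_1,\dots,\bxi_n$. The deviation inequality of \citet{schechtman} (see \citealp[Theorem~11.1.5]{hdp}) states that for such $\Psi$ and every $A\subseteq\reals^n$,
\[
 \E\sup_{\bbeta\in A}\big|\Psi(G\bbeta)-\E\Psi(G\bbeta)\big|\le\co(1)\cdot\E\sup_{\bbeta\in A}|\bbeta^\top\bxi'|~,
\]
where $\bxi'\in\reals^n$ is standard Gaussian. For the $\ell_1$ ball the right-hand side is $\co(\sqrt{\ln m})$. Replacing each $\bxi_l$ by $\sqrt d\,\hat\bxi_l$ changes $\Psi(G\bbeta)$ by $\co\big(\max_l|\norm{\bxi_l}-\sqrt d|\big)$, whose mean is also $\co(\sqrt{\ln m})$. Markov's inequality completes the proof.
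\end{proof}

For $\tau\ge0$ and a sample $S$ with inputs $\bx_l$, let $\cf_\tau(S)$ be the class of functions
\[
 \bx\mapsto\sum_j\pm\,\sigma\Big(\sum_l\beta_{j,l}\bx_l^\top\bx+b_j\Big)\qquad\text{with}\quad\sum_j\norm{\bbeta_j}_1\le1,\quad|b_j|\le\tau\norm{\bbeta_j}_1~.
\]

\begin{lemma}\label{lem:uniform}
Fix $\tau\ge0$ and a function $\phi(z,y)$ that is $1$-Lipschitz in $z$, with $\phi(0,y)=0$. With probability at least $1-\delta/5$ over $S\sim\cd^m$,
\[
 \sup_{f\in\cf_\tau(S)}\Big|\frac1m\sum_i\phi(f(\bx_i),y_i)-\E_\cd\,\phi(f(\bx),y)\Big|=\co\Big(\Gamma+\frac\tau{\sqrt m}\Big)~.
\]
\end{lemma}
\begin{proof}
By Markov's inequality it suffices to bound the expectation. As is standard for sample-dependent classes (cf.\ \citealp{luck}), we replace $\E_\cd$ by the average over an independent sample $S'$, and enlarge the class to $\cf_\tau(S\cup S')$. The enlarged class does not change when an example of $S$ is swapped with its counterpart in $S'$. Hence, by symmetrization and the contraction inequality, the expectation is at most a constant times
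\[
 \E\sup_{f\in\cf_\tau(S\cup S')}\Big|\frac1m\sum_i\varepsilon_if(\bx_i)\Big|~,
\]
where the $\varepsilon_i$ are independent uniform signs. By homogeneity the supremum may be restricted to single neurons. A second contraction removes $\sigma$, and leaves a constant times
\[
 \E\max_{\bx'\in S\cup S'}\Big|\frac1m\sum_i\varepsilon_i\bx_i^\top\bx'\Big|+\frac\tau{\sqrt m}~.
\]
Fix one of the $2m$ choices of $\bx'$. The term in which $\bx_i$ is $\bx'$ itself, if present, contributes $d/m$. Given $\bx'$, the other terms $\varepsilon_i\bx_i^\top\bx'$ are independent, centered and $\co(\sqrt d)$-subgaussian. So the expected maximum is at most $d/m+\co(\sqrt{d\ln(m)/m})=\co(\Gamma)$.
\end{proof}

We now prove the theorem. Let $\tau=C'\Gamma$ for a large constant $C'$. We apply Lemma~\ref{lem:deviation} to the Euclidean norm and to the two functions $\Psi_\pm(\bw)=\E[\sigma(\bw^\top\bx)\mid y=\pm1]$, which are $c^{-2}$-Lipschitz. We apply Lemma~\ref{lem:uniform} to $\cf_0(S)$ with $\phi=\sigma(-yz)$, and to $\cf_\tau(S)$ with $\phi=\sigma(z+\tau/4)-\tau/4$. Assume that all five events hold.

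Write the network as in Eq.~(\ref{eq:cone}) and divide it by $R_++R_-$. We obtain a function $\cn$ with $R_++R_-=1$ and $y_i\cn(\bx_i)>0$ for all $i$. From now on let $\bw_j=s_j\sum_la_{j,l}y_l\bx_l$, and for $r\in\reals$ define
\[
 f_r(\bx)=\sum_js_j\sigma(\bw_j^\top\bx-s_jr\rho_j)\ \in\ \cf_{|r|}(S)~.
\]
The bias of neuron $j$ in $\cn$ is at most $\rho_j$ in absolute value, and $s_j\bw_j^\top\bzeta\ge\gamma\rho_j$. Therefore $|\cn-f_0|\le1$, and for $t\gamma\ge\tau+1$ and all $\bx$,
\begin{equation}\label{eq:shift}
 \cn(\bx-t\bzeta)\le f_\tau(\bx)~,\qquad\cn(\bx+t\bzeta)\ge f_{-\tau}(\bx)~.
\end{equation}

\begin{lemma}\label{lem:small}
We have $\E_\cd|f_0|=\co(\Gamma)$.
\end{lemma}
\begin{proof}
On the sample $\sigma(-y_if_0(\bx_i))\le1$, so $\E\sigma(-yf_0)=\co(\Gamma)$ by Lemma~\ref{lem:uniform}. Thus the conditional means $\mu_\pm=\E[f_0\mid y=\pm1]$ satisfy $\mu_+\ge-\co(\Gamma)$ and $\mu_-\le\co(\Gamma)$. Since all inputs have the same norm, $\E\Psi_+(\bxi)=\E\Psi_-(\bxi)$. Lemma~\ref{lem:deviation} therefore gives
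\[
 |\mu_+-\mu_-|\le\sum_j|\Psi_+(\bw_j)-\Psi_-(\bw_j)|\le\co(\sqrt{\ln m})\sum_j\rho_j=\co(\Gamma)~.
\]
Hence $|\mu_\pm|=\co(\Gamma)$, and $\E|f_0|=\E[yf_0]+2\E\sigma(-yf_0)=\co(\Gamma)$.
\end{proof}

\begin{lemma}\label{lem:lip}
The functions $f_r$ are $\co(\Gamma)$-Lipschitz, uniformly in $r$.
\end{lemma}
\begin{proof}
Let $\bar a_l=\sum_ja_{j,l}$ and $\bv=\sum_l\bar a_ly_l\bx_l$. Since $\sigma(z)-\sigma(-z)=z$, we have $f_0(\bx)-f_0(-\bx)=\bv^\top\bx$. By symmetry of the input distribution and Lemma~\ref{lem:small}, $\E|\bv^\top\bx|=\co(\Gamma)$. The one-dimensional marginals of $\bx$ have bounded densities, so $\norm{\bv}=\co(\Gamma)$. As $\norm{\bar\ba}_1=1$, Lemma~\ref{lem:deviation} for the norm gives $\sqrt d\norm{\bar\ba}=\co(\Gamma)$.

For any $\bx,\bx'$ there are $\nu_j\in[0,1]$ such that $f_r(\bx)-f_r(\bx')=\sum_j\nu_js_j\bw_j^\top(\bx-\bx')$. Here $\sum_j\nu_js_j\bw_j=\sum_l\beta_ly_l\bx_l$ with $0\le\beta_l\le\bar a_l$. By Lemma~\ref{lem:deviation} again, this vector has norm at most $\sqrt d\norm{\bar\ba}+\co(\sqrt{\ln m})=\co(\Gamma)$.
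\end{proof}

Suppose that $R_-\ge\frac12$, and take $s=1$. In passing from $f_0$ to $f_\tau$ no term increases. The term of $j\in J^-$ decreases by $\tau\rho_j$ whenever $\bw_j^\top\bx\ge0$, which has probability at least $\frac12$. Thus $\E f_\tau\le\co(\Gamma)-\tau/4$. By Lemma~\ref{lem:lip}, concentration on the sphere and the density bound, $\E|f_\tau-\E f_\tau|=\co(\Gamma)$. Using also Lemma~\ref{lem:uniform}, we get
\[
 \E\,\sigma(f_\tau+\tau/4)=\co(\Gamma)~,\qquad\frac1m\sum_i\sigma(f_\tau(\bx_i)+\tau/4)=\co\Big(\Gamma+\frac\tau{\sqrt m}\Big)~.
\]
By Markov's inequality, the event $f_\tau\ge0$ has probability $\co(1/C'+1/\sqrt m)$, both under $\cd$ and on the sample. This is at most $\delta$ for large $C'$ and $m$, and Eq.~(\ref{eq:shift}) gives the theorem. If $R_-<\frac12$, we take $s=-1$ and apply the same argument to $-f_{-\tau}\in\cf_\tau(S)$. \qed

\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

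Let $n=m/2$ and $D=d+p$, so that $D-mp=m\gamma^2\ge0$. Take $n$ labels of each sign, and choose the vectors $y_i\bx_i$ to have the positive semidefinite Gram matrix $DI-p\mathbf1\mathbf1^\top$. Let $\bv_\pm=\sum_{i\in I^\pm}\bx_i$. Then $\norm{\bv_+-\bv_-}=m\gamma$, and the direction of this vector has margin $\gamma$. (If $\gamma=0$, take any unit vector orthogonal to the inputs.)

For each $S\subseteq I^+$ of size $n/2$, let
\[
 \bg_S=\sum_{i\in S}\tx_i-\beta\sum_{i\in I^-}\tx_i~,\qquad\beta=\frac{n(p+1)}{2(D-n(p-1))}~.
\]
Since $D\ge2np$, we have $\beta>0$ and $0\le\frac12-\beta\le m\gamma^2/D$. For $i\ne l$, the product $\tx_i^\top\tx_l$ equals $1-p$ within a class and $1+p$ across classes. Hence $\bg_S^\top\tx_i$ equals $0$ on $I^-$, equals $-B$ on $I^+\setminus S$, and equals $D-B$ on $S$, where
\[
 0<B:=\tfrac n2(p-1)+\beta n(p+1)\le np\le D/2~.
\]
Define $\bg_{S'}$ for $S'\subseteq I^-$ by exchanging the classes, and let
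\[
 \cn(\bx)=\frac2{D-B}\Big(\E_S\,\sigma(\bg_S^\top\tx)-\E_{S'}\,\sigma(\bg_{S'}^\top\tx)\Big)~,
\]
where $S$ and $S'$ are uniform. Then $\cn(\bx_i)=y_i$ for all $i$. All the vectors $\bg_S,\bg_{S'}$ have the same norm. So Lemma~\ref{lem:kkt} applies with $\lambda_i=1/\norm{\bg_S}$, and with the subgradient $\beta$ wherever the input of a neuron is $0$.

Let $\bw_S$ consist of the first $d$ coordinates of $\bg_S$. Then
\[
 \bw_S=\tfrac12(\bv_+-\bv_-)+(\tfrac12-\beta)\bv_-+\tfrac12\sum_{i\in I^+}\varepsilon_i\bx_i~,
\]
where $\varepsilon_i=1$ on $S$ and $\varepsilon_i=-1$ elsewhere. Since $\norm{\bv_-}\le\sqrt{nD}$ and $n\gamma^2\le D$, the first two terms have total norm at most $2m\gamma$. The signs are centered with covariance at most $2I$, and the Gram matrix is at most $DI$. Therefore $\E_S|\bw_S^\top\bz|\le(2m\gamma+\sqrt D)\norm{\bz}$ for all $\bz$, and likewise for $S'$. Thus $\cn$ has Lipschitz constant at most $16m\gamma/d+8/\sqrt d$, which proves the theorem. \qed

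\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

Let $\vartheta=d^{-\epsilon}$ and $K=\lceil2/\epsilon\rceil+2$, where the constant $\epsilon=\epsilon(\alpha)>0$ is chosen in the proof of Lemma~\ref{lem:find}. Implicit constants may depend on $\alpha$, and $d$ is large. We write $\poly$ for a scalar or a vector of norm at most $d^{\co(1)}$. We use the following fact: for every unit vector $\bn\in\reals^{d+1}$ and $\delta>0$,
\begin{equation}\label{eq:anti}
 \Pr_{\bx\sim\cu}\big[|\bn^\top\tx|\le\delta\big]=\co(\delta)~.
\end{equation}
Indeed, write $\bn=(\bn',n_0)$. The case $\bn'=\mathbf0$ is trivial. Otherwise the density of $\bn'^\top\bx$ at $z$ is at most $\min\{1/\norm{\bn'},1/|z|\}$, which is $\co(1)$ near $z=-n_0$.

\subsection{Templates}

A \emph{template} consists of a vector $\bh=(\bw,t)$ with $\norm{\bw}\in[\frac12,2]$ and $t\in[K]$, a number $\eta\in[e^{-2d},e^{-d/2}]$, and $d+2$ labeled points $(\bq_i,y_i)\in\bbs\times\{-1,1\}$ with $\bh^\top\tq_i=0$. The points are indexed by $Z\cup\{a,b\}$, where $|Z|=d$, and must satisfy:
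\begin{itemize}
\item[(T1)] Any $d$ of the vectors $\tq_i$ form a matrix with smallest singular value at least $d^{-5}$.
\item[(T2)] $y_a=y_b=-1$, and $\tq_a=\sum_{i\in Z}\mu^a_iy_i\tq_i$ and $\tq_b=\sum_{i\in Z}\mu^b_iy_i\tq_i$ with all $\mu^a_i,\mu^b_i>0$.
\end{itemize}
Applying (T1) to $Z$ and to $(Z\setminus\{i\})\cup\{a\}$ gives $d^{-6}\le\mu^a_i\le d^6$. The last coordinate in (T2) gives $\sum_i\mu_i^ay_i=1$. Hence $M_a:=\sum_{i\in Z}(1+y_i)\mu^a_i$ lies in $[2,2d^7]$. The same holds for $b$. The \emph{slope} of the template is $\kappa=(M_a+M_b)/\eta$.

Define the offsets $o_a=\eta$, $o_b=-\eta$, and $o_i=0$ for $i\in Z$. A \emph{copy} of the template is a tuple of examples $(\bx_i,y_i)$ with the same labels, such that $\norm{\bx_i-\bq_i}\le d\eta$ and $|\bh^\top\tx_i-o_i|\le2\eta^2$ for all $i$.

\begin{lemma}\label{lem:tent}
For every copy there are vectors $\bg_a=-\frac{M_a}\eta\bh+\poly$ and $\bg_b=\frac{M_b}\eta\bh+\poly$ with the following properties. Let $\bg_0=\bg_b-\bg_a$ and
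\[
 \Lambda(\bx)=\sigma(\bg_a^\top\tx)+\sigma(-\bg_b^\top\tx)-\sigma(\bg_0^\top\tx)+\bg_0^\top\tx~.
\]
\begin{enumerate}
\item We have $\Lambda\ge0$, and $\Lambda(\bx_i)=1+y_i$ on the copy. If $\norm{\bx}\le2\sqrt d$ and $|\bh^\top\tx|\ge e^{-d/4}$, then $-\bg_a^\top\tx$, $\bg_b^\top\tx$ and $\bg_0^\top\tx$ have the same sign as $\bh^\top\tx$, and $\Lambda(\bx)=0$.
\item For every unit vector $\bu\in\reals^{d+1}$ there are $\lambda_i>0$ and subgradients on the copy, such that $\sum_i\lambda_iy_i\tx_i=\hg_a+\hg_b$, and the sums $\sum_i\lambda_iy_i\sigma'_i\tx_i$ for the neurons $\bg_a$, $-\bg_b$ and $\bg_0$ equal $\hg_a+\hg_b$, $\mathbf0$ and $\hg_a-\hg_0-\bu$, respectively. All these sums range over the copy.
\end{enumerate}
\end{lemma}
\begin{proof}
By (T1), the projections of $(\tx_i)_{i\in Z}$ on $\bh^\perp$ form a basis of $\bh^\perp$ with smallest singular value at least $d^{-5}/2$. Hence there are $\bh_*=\bh+\eta^2\poly$ and $\bpsi=\poly$ such that $\bh_*^\top\tx_i=0$ and $\bpsi^\top\tx_i=1+y_i$ for all $i\in Z$. For $i\in\{a,b\}$ we have $\bh_*^\top\tx_i=o_i+\eta^2\poly$, and (T2) gives $\bpsi^\top\tx_i=M_i+\eta\,\poly$. For these two indices define
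\[
 \bg_i=\bpsi-\frac{\bpsi^\top\tx_i}{\bh_*^\top\tx_i}\,\bh_*~.
\]
These vectors have the stated form, and $\bg_0$ is a positive multiple of $\bh_*$. The inputs of the three neurons on the copy are as follows:
\[
\begin{array}{c|ccc}
 & i\in Z & a & b\\\hline
 \bg_a & 1+y_i & 0 & >0\\
 -\bg_b & -(1+y_i) & <0 & 0\\
 \bg_0 & 0 & >0 & <0
\end{array}
\]
Now $\Lambda=\sigma(z)+\sigma(z')-\sigma(z+z')$ for $z=\bg_a^\top\tx$ and $z'=-\bg_b^\top\tx$. This expression is nonnegative, and it vanishes when $zz'\ge0$. Together with the table and $1/\eta\ge e^{d/2}$, this gives the first part.

For the second part, note that $Z\cup\{a\}$ and $Z\cup\{b\}$ index bases of $\reals^{d+1}$. Define coefficients by
\[
 \sum_{i\in Z\cup\{a\}}\lambda^a_iy_i\tx_i=\hg_a-\hg_0-\bu~,\qquad\sum_{i\in Z\cup\{b\}}\lambda^b_iy_i\tx_i=\hg_b+\hg_0+\bu~,\qquad\lambda^a_b=\lambda^b_a=0~.
\]
The right-hand sides are within distance $1+o(1)$ of $-2\hat\bh$ and $2\hat\bh$, respectively. Taking inner products with $\bh_*$ gives $\lambda^a_a,\lambda^b_b\ge1/(3\eta)$. Dividing the first equation by $\lambda^a_a$, we get
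\[
 \sum_{i\in Z}(\lambda^a_i/\lambda^a_a)\,y_i\tx_i=\tx_a+\co(\eta)=\sum_{i\in Z}\mu^a_iy_i\tx_i+\eta\,\poly~.
\]
Thus $\lambda^a_i/\lambda^a_a=\mu^a_i+\eta\,\poly>0$ for $i\in Z$, and similarly $\lambda^b_i>0$. Set $\lambda_i=\lambda^a_i+\lambda^b_i$. For the three neurons choose the subgradients $1$, $0$ and $\lambda^a_i/\lambda_i$, respectively. They are consistent with the table and give the required sums.
\end{proof}

\subsection{The sample contains copies of templates}

We use the following result of \citet[Theorem~1.6]{fknp}, which builds on \citet{alwz}. Let $A$ be a random $n$-element subset of an $N$-element set, such that $\Pr[S\subseteq A]\le\nu^{|S|}$ for all $S$. Then a uniformly random subset of size at least $C_0\nu N\ln n$, where $C_0$ is universal, contains a set from the support of $A$ with probability tending to $1$ as $n\to\infty$. (The result is stated there for hypergraphs with repeated edges, and this form follows by rational approximation.)

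Below, $\Pi_U$ denotes the orthogonal projection on $U$.

\begin{lemma}\label{lem:find}
Fix a subspace $U\subseteq\reals^d$ of dimension at most $K$, a vector $\bw^0\in U$ with $\norm{\bw^0}\in[0.9,1.1]$, numbers $t\in[K]$ and $\kappa^0\in[e^{3d/4},2e^d]$, and a set $Q\subseteq\bbs$ of size $\co(d)$. There is a finite list of templates with this $t$, such that $\lfloor m/K\rfloor$ random examples w.h.p.\ contain a copy of one of them. Every template in the list has slope in $[\kappa^0,(1+\vartheta)\kappa^0]$, and for $U'=U+\mathrm{span}(\bw)$ it satisfies
\begin{equation}\label{eq:proj}
 \norm{\bw-\bw^0}\le2\vartheta~,\quad\norm{\Pi_{U'}\bq_i}\le\ln d\ \text{ for all } i~,\quad\norm{\Pi_{U'}\bq}\le\norm{\Pi_U\bq}+\ln d\ \text{ for all }\bq\in Q~.
\end{equation}
\end{lemma}
\begin{proof}
We construct a random template together with a random copy, and show that the copy is spread.

\emph{The points.} Draw $\bw$ from the Gaussian distribution with mean $\bw^0$ and covariance $\vartheta^2I/d$. W.h.p.\ $\norm{\bw-\bw^0}\le2\vartheta$. In this case draw independent uniform unit vectors $\bomega_1,\dots,\bomega_{d+2}\in\bw^\perp$, and set
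\[
 \bx(\bomega,o)=\frac{o-t}{\norm{\bw}^2}\,\bw+\sqrt{d-\frac{(o-t)^2}{\norm{\bw}^2}}\;\bomega~,\qquad\bq_i=\bx(\bomega_i,0)~.
\]
Eq.~(\ref{eq:proj}) holds w.h.p.\ by subgaussian tails, since $\dim U'=\co(1)$ and the direction added to $U$ is uniform in $U^\perp$.

In suitable orthonormal coordinates of $\bh^\perp$ we have $\tq_i=(r\bomega_i,r')$, with $r=(1+o(1))\sqrt d$ and $r'\ge1$. So by Eq.~(\ref{eq:anti}) in dimension $d-1$, the vector $\tq_i$ is within distance $d^{-4}$ of the span of $d-1$ given others with probability $\co(d^{-4})$. A union bound over the $\co(d^3)$ choices shows that (T1) holds w.h.p.

Next, there are absolute constants $c_1\in(0,\frac12)$ and $C_1$ such that with probability at least $3/4$,
\begin{equation}\label{eq:det}
 \det\mathrm{Gram}\big((\bomega_i)_{i\in S}\big)\ge C_1^{-|S|}\qquad\text{for }S=[d-1]\text{ and for all }S\text{ with }|S|\le c_1d~.
\end{equation}
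For small $S$ this follows from the restricted isometry property \citep[Section~10.5]{hdp}: w.h.p.\ any $c_1d$ of the $\bomega_i$ have smallest singular value at least $\frac12$. For $S=[d-1]$, the determinant is $\prod_{k=2}^{d-1}B_k$, where $B_k\sim\mathrm{Beta}(\frac{d-k}2,\frac{k-1}2)$ is the squared distance of $\bomega_k$ from the span of its predecessors. Since $\E\ln(1/B_k)\le\ln\frac d{d-k}+\co(1)$, and these bounds sum to $\co(d)$, Markov's inequality applies.

Let $\mathcal E$ be the event that (T1), Eq.~(\ref{eq:proj}) and Eq.~(\ref{eq:det}) hold. Then $\Pr[\mathcal E]\ge\frac12$.

\emph{The labels.} On $\mathcal E$, the solutions $\bbeta$ of $\sum_i\beta_i\tq_i=\mathbf0$ form a plane, and no nonzero solution has two vanishing coordinates. As $\bbeta$ goes around the unit circle of this plane, its coordinates change sign one at a time. Somewhere, a change from positive to negative, say of $\beta_a$, is immediately followed by a change from negative to positive, say of $\beta_b$. We have $a\ne b$, since all other coordinates change sign between the two zeros of $\beta_a$. Let $Z$ consist of the other indices, let $y_i$ be the sign of $\beta_i$ on the arc between the two changes for $i\in Z$, and let $y_a=y_b=-1$. The solutions at the two ends of the arc give (T2).

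\emph{The slope.} On $\mathcal E$ we have $M_a+M_b\in[4,4d^7]$, and this range is covered by $\co(\ln(d)/\vartheta)$ intervals of the form $[M,(1+\vartheta)M]$. Fix $M$ such that the event $\mathcal E'=\mathcal E\cap\{M\le M_a+M_b\le(1+\vartheta)M\}$ has probability at least $\vartheta^2$, and set $\eta=M/\kappa^0$. On $\mathcal E'$ we now have a template with the required properties. Let $\bx_i=\bx(\bomega_i,o_i+u_i)$, where the $u_i$ are independent and uniform on $[-\eta^2,\eta^2]$. Then $\norm{\bx_i-\bq_i}=\co(\eta)$. So the $(\bx_i,y_i)$ form a copy, and they still do if each point is moved by at most $\eta^3$.

\emph{The marginals.} We bound the density of $(\bx_i,y_i)_{i\in S}$ given $\mathcal E'$, relative to the law of $|S|$ random examples. The constant $C$ below may change between lines. Fix one of the at most $4^{|S|}$ values of $(y_i,o_i)_{i\in S}$. For these fixed offsets, and given any $\bw$ with $\norm{\bw-\bw^0}\le2\vartheta$, the points $\bx(\bomega_i,o_i+u_i)$ are independent. Each has density at most $C\eta^{-2}$ relative to $\cu$, and is supported on the slab $|\bw^\top\bx+t-o_i|\le\eta^2$. After integrating over $\bw$, their joint density at $(\bx_i)_{i\in S}$ is at most
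\begin{equation}\label{eq:density}
 (C\eta^{-2})^{|S|}\cdot\Pr_\bw\big[\,|\bw^\top\bx_i+t-o_i|\le\eta^2\text{ for all }i\in S\,\big]~.
\end{equation}
Let $S$ be as in Eq.~(\ref{eq:det}). The tuples that occur on $\mathcal E'$ have Gram determinant at least $(d/(2C_1))^{|S|}$. For such a fixed tuple, the Gaussian vector $(\bw^\top\bx_i)_{i\in S}$ has density at most $(C/\vartheta)^{|S|}$. So (\ref{eq:density}) is at most $(C/\vartheta)^{|S|}$.

For $S=[d+2]$ we keep only the constraints with $i\le d-1$ in (\ref{eq:density}). This costs a factor $(C\eta^{-2})^3=e^{\co(d)}$, so the bound $(C/\vartheta)^{d+2}$ holds. A bound on the full density also bounds every marginal density, and we use it for the remaining sets, which have $|S|>c_1d$. Summing over labels and offsets and dividing by $\Pr[\mathcal E']$, we find that for every $S$ the density is at most $L^{|S|}$, where $L=(C/\vartheta)^{2/c_1}$. We choose $\epsilon=c_1(\alpha-1)/4$, so that $L=\co(d^{(\alpha-1)/2})$.

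\emph{Discretization.} Partition $\bbs\times\{-1,1\}$ into $N\ge m^3$ cells of equal probability, each with a single label and diameter at most $\eta^3$. By (T1), the random copy occupies a set $A$ of $d+2$ distinct cells. By the density bound, any $j$ given cells all belong to $A$ with probability at most $((d+2)L/N)^j$. For each set in the support of $A$, put in the list one template that gives rise to it.

The $\lfloor m/K\rfloor$ examples w.h.p.\ occupy distinct cells, and then they form a uniformly random set of cells. Since $dL\ln d=o(m)$, the cited theorem shows that this set w.h.p.\ contains a set from the support of $A$. The corresponding examples are a copy of a template in the list.
\end{proof}

\subsection{Choosing the templates}

Split the sample into $K$ blocks of size at least $\lfloor m/K\rfloor$. For $k=1,\dots,K$ we apply Lemma~\ref{lem:find} to block $k$, select the first template in the list that has a copy in this block, and fix one such copy. We denote its vector by $\bh_k=(\bw_k,k)$ and its slope by $\kappa_k$, and we let $\bv_k=\sum_{k'\le k}\kappa_{k'}\bw_{k'}$. At step $k$ we use $t=k$, the subspace $U=\mathrm{span}(\be_1,\bw_1,\dots,\bw_{k-1})$, the set $Q$ of points of the earlier templates, and
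\[
 (\bw^0,\kappa^0)=(\be_1,e^d)\ \text{ if }k=1~,\qquad(\bw^0,\kappa^0)=\big(\sqrt\vartheta\,\be_1-\hat\bv_{k-1},\norm{\bv_{k-1}}\big)\ \text{ if }k\ge2~.
\]
For $k\ge2$ this gives $\bv_k=\norm{\bv_{k-1}}\big(\sqrt\vartheta\,\be_1+\co(\vartheta)\big)$. By induction the parameters are admissible, all $K$ steps succeed w.h.p., and
\begin{equation}\label{eq:cancel}
 \bw_1=\be_1+\co(\vartheta)~,\qquad\bw_k=-\be_1+\co(\sqrt\vartheta)\ \text{ for }k\ge2~,\qquad\norm{\bv_K}\le e^d/d~.
\end{equation}
We call an example \emph{ordinary} if it belongs to none of the $K$ copies.

\begin{lemma}\label{lem:events}
W.h.p.\ the following hold.
\begin{enumerate}
\item For $k\ne k'$, either $\bh_k^\top\tx_i\ge\frac12$ on all of copy $k'$, or $\bh_k^\top\tx_i\le-\frac12$ on all of it.
\item For all $k$ and all ordinary $i\ne l$, we have $|\bh_k^\top\tx_i|\ge e^{-d/4}$ and $|\bw_k^\top(\bx_i-\bx_l)|\ge2e^{-d/4}$.
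\item $\max_{i\ne l}|\bx_i^\top\bx_l|=o(d)$, and $\norm{\sum_i\beta_i\tx_i}\le\co(\sqrt m)\norm{\bbeta}$ for all $\bbeta$.
\item $\norm{\sum_{i:\bx_i\in H}y_i\tx_i}=o(m)$ uniformly over affine halfspaces $H$.
\item Uniformly over intersections $D$ of at most $K$ affine halfspaces, the number of ordinary negative examples in $D$ is $\frac m2\,\cu(D)+o(m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Eq.~(\ref{eq:proj}), every point $\bq$ of a selected template has a projection of norm $\co(\ln d)$ on $\mathrm{span}(\be_1,\bw_1,\dots,\bw_K)$. By Eq.~(\ref{eq:cancel}), $\bw_1^\top\bq=\be_1^\top\bq+o(1)$ and $\bw_k^\top\bq=-\be_1^\top\bq+o(1)$ for $k\ge2$. So the first coordinate is $-1+o(1)$ on copy $1$, and $k'+o(1)$ on copy $k'\ge2$. Therefore, for $k\ne k'$, the value of $\bh_k^\top\tx_i$ on copy $k'$ is within $o(1)$ of a fixed nonzero integer. This gives item~1.

Deleting ordinary examples from their blocks does not change the selected templates. So if item~2 fails for $i,l$, then it also fails for the templates selected without examples $i,l$. These templates are independent of $\bx_i,\bx_l$, so this has probability $\co(e^{-d/4})$. A union bound over $i,l$ gives item~2.

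Item~3 is standard for $d\le m\le d^{\co(1)}$ uniform inputs. For item~4, condition on the inputs. Halfspaces cut out $m^{\co(d)}$ subsets of them. Hoeffding's inequality, item~3, and a union bound over these subsets and a $\frac12$-net of directions give the bound $\co(\sqrt{md\ln m})=o(m)$. Item~5 follows from uniform convergence for a class of VC dimension $\co(d)=o(m)$, since only $\co(d)$ examples are not ordinary.
\end{proof}

\subsection{The network}

Let $\bg_{a,k},\bg_{b,k},\bg_{0,k}$ and $\Lambda_k$ be given by Lemma~\ref{lem:tent} for copy $k$, and let $P$ be the set of ordinary positive examples. Define
\[
 \bg=\sum_k\bg_{0,k}+\frac4{d+1}\sum_{j\in P}\tx_j-\be_{d+1}~,\qquad\bu=\hg~.
\]
We have $\bg=\sum_k\kappa_k\bh_k+\poly$. Its last coordinate is at least $e^d/2$, and by Eq.~(\ref{eq:cancel}) the rest has norm $\co(e^d/d)$. Hence $\bu=\be_{d+1}+\co(1/d)$, and $\bu^\top\tx=1+o(1)$ uniformly over $\norm{\bx}\le2\sqrt d$. For $j\in P$ let
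\[
 \lambda_j=\frac{2\bu^\top\tx_j}{d+1}~,\qquad\br_j=\bu-\lambda_j\tx_j~,\qquad c_j=\frac2{\bu^\top\tx_j}~,
\]
and let $c_0=\norm{\bg}-\sum_{j\in P}c_j>0$. Each $\br_j$ is a reflection of $\bu$, and hence a unit vector. Our network is
\[
 \cn(\bx)=\sum_k\Big[\sigma(\bg_{a,k}^\top\tx)+\sigma(-\bg_{b,k}^\top\tx)-\sigma(\bg_{0,k}^\top\tx)\Big]+c_0\sigma(\bu^\top\tx)+\sum_{j\in P}c_j\sigma(\br_j^\top\tx)~.
\]
Its width is $|P|+3K+1\le m$. By construction, $c_0\bu+\sum_jc_j\br_j=\sum_k\bg_{0,k}-\be_{d+1}$. Using $\sigma(z)=z+\sigma(-z)$, we obtain for $\norm{\bx}\le2\sqrt d$ that
\begin{equation}\label{eq:bumps}
 \cn(\bx)=-1+\sum_k\Lambda_k(\bx)+\sum_{j\in P}\sigma\Big(\frac{4\,\tx_j^\top\tx}{d+1}-c_j\bu^\top\tx\Big)~,\qquad c_j\bu^\top\tx=2+o(1)~.
\end{equation}

\begin{lemma}\label{lem:iskkt}
The network $\cn$ is computed by a KKT point.
\end{lemma}
\begin{proof}
In the last sum of Eq.~(\ref{eq:bumps}), term $j$ equals $2$ at $\bx_j$, and its argument is negative at all other examples. By Lemmas~\ref{lem:tent} and~\ref{lem:events}, $\Lambda_k(\bx_i)$ equals $1+y_i$ on copy $k$ and vanishes at all other examples. So $\cn(\bx_i)=y_i$ for all $i$.

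We verify the remaining condition of Lemma~\ref{lem:kkt}. The multipliers on $P$ were defined above, and on the copies we take them from Lemma~\ref{lem:tent}. We claim that the ordinary negative examples can be given positive multipliers such that
\[
 (\mathrm E_0)\quad\sum_{i\in[m]}\lambda_iy_i\tx_i=\bu~,\qquad\qquad(\mathrm E_k)\quad\sum_{i\notin\text{copy }k:\ \bh_k^\top\tx_i<0}\lambda_iy_i\tx_i=-\hg_{b,k}\quad\text{for }k\in[K]~.
\]
Assume this for now. The neuron $\bu$ is active on all examples, and $\br_j$ is active on all but $\bx_j$. By $(\mathrm E_0)$, their sums are $\bu$ and $\br_j$, as required. Now fix $k$ and omit it from the notation. Outside the copy, the examples with $\bh^\top\tx_i<0$ contribute $-\hg_b$. The copy contributes $\hg_a+\hg_b$, so the remaining examples contribute $\bu-\hg_a$. By Lemma~\ref{lem:tent}, the sums for the neurons $\bg_a$, $-\bg_b$ and $\bg_0$ are therefore
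\[
 -\hg_b+(\hg_a+\hg_b)=\hg_a~,\qquad-\hg_b~,\qquad(\bu-\hg_a)+(\hg_a-\hg_0-\bu)=-\hg_0~,
\]
as required.

It remains to prove the claim. Start with the multiplier $2/(d+1)$ for every ordinary negative example. All ordinary examples then have multipliers $(2+o(1))/d$. By items~3 and~4 of Lemma~\ref{lem:events}, they contribute $o(m/d)$ to each equation. By item~1, each copy contributes either nothing or its entire sum, which has norm at most $2$. So every equation holds up to an error of norm $o(m/d)$.

To correct the errors, let $D_0$ be the region where $\bh_k^\top\tx>0$ for all $k$. For $k\in[K]$, let $D_k$ be the region where $\bh_k^\top\tx<0$ and $\bh_{k'}^\top\tx>0$ for all $k'>k$. By Eq.~(\ref{eq:cancel}), up to sets of measure $o(1)$, these regions contain the points whose first coordinate is in $(-1,2)$ for $k=0$, below $-1$ for $k=1$, and in $(k,k+1)$ for $k\ge2$. Thus $\cu(D_k)=\Omega(1)$.

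Let $I_k$ be the set of ordinary negative examples in $D_k$. By item~5, $|I_k|=\Omega(m)$. By item~5 and Eq.~(\ref{eq:anti}), there is a constant $\delta>0$ such that for every unit vector $\bn$, at least half of the $l\in I_k$ have $|\bn^\top\tx_l|\ge\delta$. So the convex set $\{\sum_{l\in I_k}\beta_l\tx_l:|\beta_l|\le1\}$, whose support function is $\sum_{l\in I_k}|\bn^\top\tx_l|$, contains a centered ball of radius $\Omega(m)$.

Hence an error of $o(m/d)$ in $(\mathrm E_k)$ can be removed by changing each multiplier in $I_k$ by $o(1/d)$. This does not affect $(\mathrm E_{k'})$ for $k'>k$, and by item~3 it changes the other equations by $o(m/d)$. We do this for $k=K,K-1,\dots,0$. At the end all equations hold, and the multipliers are still positive.
\end{proof}

Finally, let $\norm{\bz}\le\sqrt d/5$. For $j\in P$, term $j$ of the last sum in Eq.~(\ref{eq:bumps}) is at least $4-\frac45-2-o(1)>1$ at $\bx_j+\bz$. All other terms of the two sums are nonnegative, so $\cn(\bx_j+\bz)>0$.

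For an ordinary negative example $i$, every argument in the last sum is at most $\frac45-2+o(1)<0$ at $\bx_i+\bz$. Hence $\cn(\bx_i+\bz)=-1$, unless $|\bh_k^\top\tx_i+\bw_k^\top\bz|<e^{-d/4}$ for some $k$. By item~2 of Lemma~\ref{lem:events}, for each $k$ this happens for at most one ordinary $i$. Counting also the copies, at most $K(d+3)$ examples satisfy $y_i\cn(\bx_i+\bz)\le0$. Together with Lemma~\ref{lem:iskkt}, this proves the theorem. \qed

\end{document}
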